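# Nonparametric homogeneity tests: a short proof of the minimax and adaptive rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two independent samples have bounded densities $f$ and $g$. The hypothesis $f=g$ is tested against Besov alternatives separated at a point, on an interval, in $L_2$, or (for bounded supports) in $L_\infty$. We give a short proof of the theorem of Butucea and Tribouley that their four wavelet tests attain the minimax rates. As in their proof, the lower bounds need a nondegenerate null density inside the smoothness ball, and the size of the less smooth sample must be at most of the order of the other. No limit theorem and no general inequality for $U$-statistics is used. In particular, the sharp adaptive rate in $L_2$ comes from a martingale which bounds its own conditional variance. We also amend their table of adaptive results. Its pointwise rate is unattainable and we prove the right one, while its interval-wise rate can be improved.

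**Keywords** Homogeneity test, Minimax rates, Adaptivity, Wavelets, Stopped martingale.

## 1 Introduction

We observe two independent i.i.d. samples, $X_1,\dots,X_n$ with density $f$ and $Y_1,\dots,Y_m$ with density $g$. The problem is to test
$$H_0: f=g$$
against
$$H_1:(f,g)\in\Lambda_{n,m}(C)=\{(f,g)\in\mathcal R:\ |l(f-g)|\ge Cr_{n,m}\}.$$
Here $\mathcal R$ is a smoothness class and $r_{n,m}$ is the separation rate. With $d=f-g$, the loss $l(d)$ is one of
$$d(x_0),\qquad \int_A d,\qquad \|d\|_2^2,\qquad \|d\|_\infty,$$
for a given point $x_0$ or interval $A$. We speak of the pointwise, interval-wise, quadratic and supremum problems. Throughout,
$$N=(n^{-1}+m^{-1})^{-1},\qquad q=n\wedge m\in[N,2N],\qquad \omega=\log\log N.$$

Butucea and Tribouley [3] built a wavelet test for each loss and gave upper bounds, lower bounds and adaptive versions. Their proof uses exact variance expansions, central limit theorems, and three separate lower bound arguments. Its deepest ingredient, needed for adaptation, is the inequality of Giné, Latała and Zinn [9] for degenerate $U$-statistics.

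Later work has shown that two moments suffice for quadratic statistics when the smoothness is known. See Fromont, Laurent and Reynaud-Bouret [7] for Poisson processes, and Arias-Castro, Pelletier and Saligrama [1], Kim, Balakrishnan and Wasserman [16] and Gerber and Polyanskiy [8] for densities.

Adaptation is harder. By Spokoiny [19] and Ingster [14], its price in goodness-of-fit testing is to replace $N$ by $N/\sqrt\omega$. The short chaos argument of [7] gives $N/\omega$ instead, as do the results of Schrab et al. [18] and Hagrass and Sriperumbudur [10]. The sharp factor is obtained in [3] from [9], and by Fromont and Laurent [6] from the inequality of Houdré and Reynaud-Bouret [12]. Both inequalities rest on Talagrand's concentration theorem for empirical processes. Kim [15] obtains sharp adaptation for a different statistic, in $L_1$ distance on the cube.

Our proof uses Chebyshev's inequality and the bound
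$$e^x\le 1+x+x^2,\qquad |x|\le1. \tag{1}$$
The only result quoted is the standard approximation property of wavelets. The main simplification is the following. The quadratic statistic is a multiple of $U_q$, where
$$\|\xi_1+\dots+\xi_i\|_2^2=\|\xi_1\|_2^2+\dots+\|\xi_i\|_2^2+2U_i$$
for certain bounded i.i.d. random functions $\xi_i$. Under $H_0$, $(U_i)$ is a martingale, and the conditional variance of its next step is at most a constant times the left side. So, until $U_i$ crosses the critical value, this variance has a deterministic bound of the right order. No empirical process has to be controlled.

The same martingale appears in [12], where its variance is handled by Talagrand's theorem. The device of stopping a martingale that bounds its own variance was used for linear bandits by Dani, Hayes and Kakade [4], and the exponential step is that of Freedman [5]. We do not know of an earlier use of this device in adaptive testing.

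The other ingredients are classical: the two-moment method, Bernstein's inequality, and Ingster's second moment method [13], with perturbations as in [13] and in Lepski and Tsybakov [17]. We arrange them so that one lemma gives all the errors of second type and one lemma gives all the lower bounds.

Section 2 recalls the tests and Section 3 states the results. Section 4 lists the differences from the statements of [3]. Upper bounds are proved in Section 5 and lower bounds in Section 6. The Appendix proves the three lemmas on variances and tails.

## 2 Test procedures

Let $\phi$ be the scaling function of an orthonormal wavelet basis, bounded and supported in $[0,W]$. For $j\ge0$, let $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and let $\Pi_j$ be the orthogonal projection onto the closed span $\mathcal V_j$ of $(\phi_{jk})_k$. Put
$$K_x=\sum_k\phi_{jk}(x)\phi_{jk},\qquad \kappa=\sup_x\Big(\sum_k|\phi(x-k)|\Big)^2,\qquad \nu=\kappa2^j.$$
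Expanding $u\in\mathcal V_j$ in the basis gives
$$u(x)=\langle u,K_x\rangle,\qquad \|K_x\|_2^2\le\nu,\qquad \|u\|_\infty\le\sqrt\nu\,\sup_k|\langle u,\phi_{jk}\rangle|\le\sqrt\nu\,\|u\|_2. \tag{2}$$

Define
$$S(u)=\frac1n\sum_{i=1}^n u(X_i)-\frac1m\sum_{i=1}^m u(Y_i),\qquad \xi_i=K_{X_i}-K_{Y_i}\quad(i\le q).$$
In this notation the four statistics of [3] are
$$T_j(x_0)=S(K_{x_0}),\qquad T_j(A)=S(\Pi_j1_A),\qquad T_j(L_\infty)=\sup_k|S(\phi_{jk})|,$$
$$T_j(L_2)=\frac{2}{q(q-1)}\sum_{1\le i<i'\le q}\langle\xi_i,\xi_{i'}\rangle.$$
We write $T_j$ for any of them. A test equals $1$ when it rejects $H_0$.

## 3 Theoretical results

### 3.1 Definition of the optimality criterion

Fix $0<\gamma<1$. A test $D$ **achieves the rate** $r_{n,m}$ if, for all large enough $C$,
$$\limsup_{N\to\infty}\Big(\sup_hP_{h,h}(D=1)+\sup_{\Lambda_{n,m}(C)}P_{f,g}(D=0)\Big)\le\gamma, \tag{3}$$
where $h$ ranges over the null densities. The rate is a **lower bound at** $h$ if, for all small enough $C>0$,
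$$\liminf_{N\to\infty}\ \inf_V\Big(P_{h,h}(V=1)+\sup_{\Lambda_{n,m}(C)}P_{f,g}(V=0)\Big)\ge\gamma, \tag{4}$$
where $V$ ranges over all tests, possibly randomized. A rate with both properties is **minimax**.

### 3.2 Assumptions

All densities are bounded by $M$. In the supremum problem, each is supported in an interval of length $L$. Nothing more is asked of the null densities in (3).

The interval-wise problem uses the Haar basis. In the other problems the wavelet is compactly supported and its moments of orders $0,\dots,DB$ vanish, where $DB\ge1$. In the pointwise problem $\phi$ is continuous, so that its point values are defined.

Let $\nabla_tu=u(\cdot+t)-u$. For $0<s\le DB$, the norm of the Besov space $B^s_{p\infty}$ is
$$\|u\|_{s,p}=\|u\|_p+\sup_{0<t\le1}t^{-s}\|\nabla_t^{DB+1}u\|_p.$$
Take $p=2$ in the quadratic problem and $p=\infty$ otherwise. For $0<s_f,s_g\le DB$, set
$$\mathcal R=\{(f,g):\ \|f\|_{s_f,p}\le R,\ \|g\|_{s_g,p}\le R\},\qquad s=s_f\wedge s_g.$$
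When $p=\infty$ we use continuous versions, and the bound $M$ is no restriction since $M=R$ will do.

We quote the following standard fact ([11], Chapters 8 and 9). Under the moment condition above, there is $b=b(\phi,s,DB)$ such that
$$\|u-\Pi_ju\|_p\le b\,2^{-js}\|u\|_{s,p},\qquad j\ge0. \tag{5}$$
The balls in Theorems 1 to 3 may also be defined by an equivalent norm, or by the usual norm on wavelet coefficients. Their proofs need only that the norm satisfies (5) and is at most a multiple of $\|\cdot\|_{s,p}$.

### 3.3 Main results

The theorems are numbered as in [3]. Levels $j$ are rounded down to integers.

**Theorem 1** *Under the assumptions of Section 3.2, let $j^*$, $t^*$ and $r^*_{n,m}$ be given by Table 1. For every $c$ larger than a constant depending only on $\phi$ and $M$, the test $1\{|T_{j^*}|>ct^*\}$ achieves the rate $r^*_{n,m}$.*

| $l$ | $2^{j^*}$ | $t^*$ | $r^*_{n,m}$ |
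|---|---|---|---|
| $x_0$ | $N^{1/(2s+1)}$ | $(2^{j^*}/(\gamma N))^{1/2}$ | $N^{-s/(2s+1)}$ |
| $A$ | $N^{1/(s\wedge1)}$ | $(\gamma N)^{-1/2}$ | $N^{-1/2}$ |
| $L_2$ | $N^{2/(4s+1)}$ | $(2^{j^*}/(\gamma N^2))^{1/2}$ | $N^{-4s/(4s+1)}$ |
| $L_\infty$ | $(N/\log N)^{1/(2s+1)}$ | $((j^*+\log_2(L/\gamma))/N)^{1/2}$ | $(N/\log N)^{-s/(2s+1)}$ |

Table 1: Levels, critical values and rates for known smoothness

**Theorem 2** *Suppose, after exchanging the samples if necessary, that $s_g\le s_f$ and $m=O(n)$. Let $h$ be a null density with $\|h\|_{s_f,p}<R$, $\|h\|_{s_g,p}<R$ and $\|h\|_\infty<M$, bounded away from zero on an open interval $I$. In the pointwise problem assume that $x_0\in I$. In the interval-wise problem assume that $A$ is fixed and $0<\int_Ah<1$. Then $r^*_{n,m}$ is a lower bound at $h$.*

**Corollary 1** *Under the assumptions of Theorem 2, the rates of Table 1 are minimax and the tests of Theorem 1 attain them.*

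The next tests do not depend on $s$.

**Theorem 3** *Under the assumptions of Section 3.2, let $J$ be the set of integers $j$ such that $\log N\le2^j\le N/\log N$. In the quadratic problem, replace the upper limit by $N^2/\log^3N$. For every $c$ larger than a constant depending only on $\phi$ and $M$, the test $\max_{j\in J}1\{|T_j|>c\tilde t_j\}$ achieves the rate $\tilde r_{n,m}$ of Table 2.*

| $l$ | $\tilde t_j$ | $\tilde r_{n,m}$ |
|---|---|---|
| $x_0$ | $(2^j\omega/N)^{1/2}$ | $(N/\omega)^{-s/(2s+1)}$ |
| $A$ | $(\gamma N)^{-1/2}$ | $N^{-1/2}$ |
| $L_2$ | $(2^j\omega/N^2)^{1/2}$ | $(N/\sqrt\omega)^{-4s/(4s+1)}$ |
| $L_\infty$ | $((j+\log_2(L\log N))/N)^{1/2}$ | $(N/\log N)^{-s/(2s+1)}$ |

Table 2: Critical values and rates for unknown smoothness

The pointwise rate of Table 2 is slower than the one printed in [3]. The following result shows that the change is forced. It is not used in the proofs of the theorems.

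**Proposition 1** *In the pointwise problem, let $n=m$, $s_f=s_g=s$ and $r_{n,m}=(N/\omega)^{-s/(2s+1)}$. Let $h$ be a density that is constant and positive near $x_0$, with $\|h\|_{1,\infty}<R$ and $\|h\|_\infty<M$. There is $C>0$ such that every sequence of tests $V$ not depending on $s$ satisfies, for some $s\in[1/2,1]$,*
$$\limsup_{N\to\infty}\Big(P_{h,h}(V=1)+\sup_{\Lambda_{n,m}(C)}P_{f,g}(V=0)\Big)\ge1.$$

## 4 Discussion

We compare our statements with the version of [3] dated December 11, 2003.

Theorem 1 has the same statistics, levels, critical values and rates as in [3]. The restrictions made there on $x_0$ and $A$ are not needed.

Theorem 2 writes out the conditions under which the lower bounds are proved in Section 7 of [3]. That section fixes a null density $h$ inside the ball and takes $s_f\ge s_g$ and $n\ge m$. Our condition on the sample sizes is weaker, and it can always be met if $s_f=s_g$ or $n\asymp m$.

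Although [3] treats this condition as a convention, it cannot be dropped from (4). Suppose that $s_f>s_g$ and $m\ge e^n$. Use Theorem 1, with risk $\gamma/4$, to compare each sample with a sample of equal size simulated from $h$. The combined test separates at the larger of the rates for $(n,s_f)$ and $(m,s_g)$. This is $o(r^*_{n,m})$ in the three nonparametric problems.

The interval-wise lower bound is stated in [3] without proof, and it needs our conditions on $A$. If $\int_Ah$ is $0$ or $1$, looking for an observation in the set of mass zero separates at rate $1/N$. If $|A|\to0$, the statistic $S(1_A)$ has variance at most $M|A|/N=o(1/N)$.

Theorem 3 differs from Table 2 of [3] in three places.

- The pointwise rate is printed there with $\sqrt\omega$ in place of $\omega$. By Proposition 1, no adaptive test achieves it. Armstrong [2] established the necessity of $\omega$ in regression, and our proof follows his idea of mixing over scales.
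- The interval-wise rate is printed as $(N/\sqrt\omega)^{-1/2}$, with critical value $(\omega/N)^{1/2}$. We use a smaller critical value and obtain a faster rate. With the printed critical value, our proof gives the rate $(\omega/N)^{1/2}$.
- The quadratic critical value is printed with $\sqrt\omega$ in place of $\omega$. We take the order used in the proof, in Section 6.6 of [3]. The rate is unchanged.

## 5 Proof of the upper bounds

We first record the bias, the variance and two tail bounds. One application of Chebyshev's inequality then handles every error of second type. Lemmas 1 to 3 are proved in the Appendix.

We assume $q\ge2$, and $P_0$ stands for $P_{h,h}$ with an arbitrary null density $h$. Constants implied by $\lesssim$ do not depend on $n,m,j,f,g$. Table 3 defines a noise level $\sigma_j$ and a function $\rho_j$ for each problem.

| $l$ | $\sigma_j$ | $\rho_j(t)$ |
|---|---|---|
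| $x_0$ | $(2^j/N)^{1/2}$ | $t+2^{-js}$ |
| $A$ | $N^{-1/2}$ | $t+2^{-j}$ |
| $L_2$ | $2^{j/2}/N$ | $t+2^{-2js}$ |
| $L_\infty$ | $N^{-1/2}$ | $2^{j/2}t+2^{-js}$ |

Table 3: Noise level, and separation detected with critical value $t$

### 5.1 Bias bounds

In the supremum problem, let $Z_j=S(\phi_{jk})$, where $k$ maximizes $|\langle d,\phi_{jk}\rangle|$. In the other problems let $Z_j=T_j$. Thus $|Z_j|\le|T_j|$. Since $ES(u)=\int ud$ and $E\xi_i=\Pi_jd$, the number $\mu_j=|EZ_j|$ equals, in the order of Table 3,
$$|\Pi_jd(x_0)|,\qquad \Big|\int d\,\Pi_j1_A\Big|,\qquad \|\Pi_jd\|_2^2,\qquad \max_k|\langle d,\phi_{jk}\rangle|.$$

For $(f,g)\in\mathcal R$ we have
$$|l(d)|\lesssim\rho_j(\mu_j). \tag{6}$$
In the pointwise problem this is (5). In the quadratic problem it is (5) and Pythagoras' theorem, and in the supremum problem it is (5) and (2). In the interval-wise problem, the Haar projection $\Pi_j1_A$ has values in $[0,1]$ and equals $1_A$ outside two cells of length $2^{-j}$. Hence
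$$\|\Pi_j1_A-1_A\|_2^2\le\|\Pi_j1_A-1_A\|_1\le2^{1-j}, \tag{7}$$
and (6) follows from $|d|\le M$.

### 5.2 Variance bounds

By independence,
$$\operatorname{Var}S(u)\le N^{-1}\min\big(\|u\|_\infty^2,\ M\|u\|_2^2\big). \tag{8}$$

**Lemma 1** *There is $a=a(\phi,M)$ such that, in all four problems and under both hypotheses,*
$$\operatorname{Var}Z_j\le a\,\sigma_j(\sigma_j+\mu_j).$$

### 5.3 Exponential inequalities

The first bound is a form of Bernstein's inequality.

**Lemma 2** *For all $n,m\ge1$, $u\in\mathcal V_j$ and $y>0$,*
$$P_0\Big(|S(u)|>\|u\|_2\big(2\sqrt{My/N}+\sqrt\nu\,y/N\big)\Big)\le2e^{-y}.$$

In particular, put $c_1=2\sqrt M+\sqrt{2\kappa}$. If $2^j\le N/\log N$ and $0<y\le2\log N$, then
$$P_0\big(|S(u)|>c_1\|u\|_2\sqrt{y/N}\big)\le2e^{-y}. \tag{9}$$
In the supremum problem, at most $L2^j+W+1$ of the $\phi_{jk}$ have a support meeting that of $h$. For the same $j$ and $y$, a union bound gives
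$$P_0\big(T_j(L_\infty)>c_1\sqrt{y/N}\big)\le2(L2^j+W+1)e^{-y}. \tag{10}$$

The second bound replaces the inequality of [9]. It is needed only for Theorem 3.

**Lemma 3** *If $N\ge N_0(\phi,M)$ and $\log N\le2^j\le N^2/\log^3N$, then*
$$P_0\Big(|T_j(L_2)|>\frac{40\sqrt{M\nu\omega}}{N}\Big)\le\frac2{\log^2N}+\frac4N.$$

### 5.4 Error of the second type

**Lemma 4** *There is a constant $C_0$ such that, for all $j\ge0$, $t\ge\sigma_j$ and $(f,g)\in\mathcal R$,*
$$|l(d)|\ge C_0\rho_j(t)\quad\Longrightarrow\quad P_{f,g}(|T_j|\le t)\le\gamma/2.$$

*Proof.* Put $x=2\vee(16a/\gamma)$. If $\mu_j<xt$, then (6) gives $|l(d)|\lesssim x\rho_j(t)$. So for $C_0$ large enough the hypothesis forces $\mu_j\ge xt$. By Chebyshev's inequality and Lemma 1,
$$P_{f,g}(|T_j|\le t)\le P_{f,g}\big(|Z_j-EZ_j|\ge\mu_j/2\big)\le\frac{4at(t+\mu_j)}{\mu_j^2}\le\frac{8a}x\le\frac\gamma2.\qquad\square$$

### 5.5 Proof of Theorem 1

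In the first three problems $t^*=\sigma_{j^*}\gamma^{-1/2}$, and $T_{j^*}$ is centred under $H_0$. By Lemma 1 and Chebyshev's inequality, the error of first type is at most $a\gamma/c^2$. This is at most $\gamma/2$ if $c^2\ge2a$.

In the supremum problem, take $c\ge c_1$ and $y=j^*+\log_2(L/\gamma)$. Since $j^*\le\log_2N$ and $j^*\to\infty$, we have $0<y\le2\log N$ for large $N$. By (10), the error of first type is $O((2/e)^{j^*})$, which tends to zero.

In all four problems, for $c\ge1$ and large $N$, Tables 1 and 3 give $ct^*\ge\sigma_{j^*}$ and $\rho_{j^*}(ct^*)\lesssim r^*_{n,m}$. Lemma 4 then bounds the error of second type by $\gamma/2$ when $C$ is large. $\square$

### 5.6 Proof of Theorem 3

Take $N$ large, so that $|J|\le3\log N$. We bound the error of first type in each problem.

*Pointwise problem.* Apply (9) with $u=K_{x_0}$ and $y=2\omega$. For $c\ge c_1\sqrt{2\kappa}$, the error is at most $2|J|/\log^2N\to0$.

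*Quadratic problem.* For $c\ge40\sqrt{M\kappa}$, Lemma 3 bounds the error by $|J|(2/\log^2N+4/N)\to0$.

*Supremum problem.* Apply (10) with $y=j+\log_2(L\log N)\in[j,2\log N]$. For $c\ge c_1$, the error is $O(\sum_{j\in J}(2/e)^j)$. This tends to zero because $\min J\to\infty$.

*Interval-wise problem.* We have
$$\max_{j\in J}|T_j|\le|S(1_A)|+\sum_{j\in J}|S(\Pi_j1_A-1_A)|.$$
By (7) and (8), the $L_2(P_0)$ norm of the right side is at most
$$N^{-1/2}\Big(1+\sum_{j\in J}\sqrt{M2^{1-j}}\Big)\le2N^{-1/2}.$$
For $c\ge3$, the error is therefore at most $4\gamma/c^2\le\gamma/2$.

For the error of second type, it suffices that one level rejects. In the order of Table 2, choose $2^j$ as
$$(N/\omega)^{1/(2s+1)},\qquad N/\log N,\qquad (N/\sqrt\omega)^{2/(4s+1)},\qquad (N/\log N)^{1/(2s+1)}.$$
For $c\ge1$ and large $N$, we have $j\in J$, $c\tilde t_j\ge\sigma_j$ and $\rho_j(c\tilde t_j)\lesssim\tilde r_{n,m}$. Lemma 4 concludes the proof. $\square$

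## 6 Proof of the lower bounds

We keep $f=h$ and take $g=h+u$ for a random perturbation $u$. For functions vanishing where $h$ does, write $(u,u')_h=\int uu'/h$. The following lemma is proved at the end of the section.

**Lemma 5** *Consider $\Gamma$ groups of $B$ functions each. Suppose that these $\Gamma B$ functions vanish where $h$ does and are orthogonal for $(\cdot,\cdot)_h$, and that each of them, say $w$, satisfies $\int w=0$ and $m(w,w)_h\le z$. Choose a group uniformly, and let $u$ be the sum of its members with independent uniform signs. If $h+u\ge0$ always holds, then every test $V$ satisfies*
$$P_{h,h}(V=1)+E_uP_{h,h+u}(V=0)\ge1-\Big(\frac{(\cosh z)^B-1}{\Gamma}\Big)^{1/2}. \tag{11}$$

Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$, equal to $1$ on $[-1/2,1/2]$, with $\int\chi=0$. A *bump* of width $\tau\le1$ is a function
$$w=\varepsilon\tau^s\chi\big((\cdot-x)/\tau\big)$$
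supported in $I$. Implied constants do not depend on $\varepsilon$ or $\tau$.

Let $u$ be a signed sum of such bumps with disjoint supports. Bounding a difference either by the function or by its derivative of order $DB+1$, we get
$$\|u\|_\infty\lesssim\varepsilon,\qquad \|\nabla_t^{DB+1}u\|_\infty\lesssim\varepsilon\tau^s\min(1,t/\tau)^{DB+1}\le\varepsilon t^s.$$
The interval $I$ is bounded, so $\|u\|_{s,p}\lesssim\varepsilon$ for both values of $p$. Hence, for small $\varepsilon$,
$$|u|\le h/2\qquad\text{and}\qquad(h,h+u)\in\mathcal R. \tag{12}$$
In particular, $h+u$ keeps the support and positivity properties of $h$. Since $m=O(N)$, each bump satisfies
$$m(w,w)_h\lesssim\varepsilon^2N\tau^{2s+1}. \tag{13}$$

### 6.1 Proof of Theorem 2

For a small fixed $\varepsilon$ and large $N$, we check that $|l(u)|$ is at least a positive multiple of $r^*_{n,m}$ and that the last term of (11) is at most $1-\gamma$. This gives (4).

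*Pointwise problem.* Take one bump centred at $x_0$, with $\tau=N^{-1/(2s+1)}$. Then $|l(u)|=\varepsilon r^*_{n,m}$, $\Gamma=B=1$ and $z\lesssim\varepsilon^2$. The last term of (11) is small with $\varepsilon$.

*Quadratic problem.* Take $\tau=N^{-2/(4s+1)}$ and one group of $B=\lfloor|I|/(3\tau)\rfloor$ disjoint bumps. Then
$$l(u)=B\varepsilon^2\tau^{2s+1}\|\chi\|_2^2\asymp\varepsilon^2r^*_{n,m}.$$
By (13), $z\lesssim\varepsilon^2\sqrt\tau$, so $Bz^2\lesssim\varepsilon^4$. Thus $(\cosh z)^B-1\le e^{Bz^2/2}-1$ is small with $\varepsilon$.

*Supremum problem.* Take $\tau=(N/\log N)^{-1/(2s+1)}$ and $\Gamma=\lfloor|I|/(3\tau)\rfloor$ disjoint bumps, each forming its own group. Then $l(u)\ge\varepsilon r^*_{n,m}$ and $z\lesssim\varepsilon^2\log N$. For small $\varepsilon$, $(\cosh z)/\Gamma\le e^z/\Gamma\to0$.

*Interval-wise problem.* Since $h$ is continuous and $0<\int_Ah<1$, there are $C^\infty$ densities $v_1$ and $v_2$ with compact supports in $A\cap\{h>0\}$ and $A^c\cap\{h>0\}$ respectively. Take the single function $w=\varepsilon N^{-1/2}(v_1-v_2)$. Then (12) holds for large $N$, $|l(u)|=\varepsilon N^{-1/2}$, $\Gamma=B=1$ and $z\lesssim\varepsilon^2$. We conclude as in the pointwise problem. $\square$

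### 6.2 Proof of Proposition 1

Draw $s$ so that $\alpha=1/(2s+1)$ is uniform on $[1/3,1/2]$. Put
$$j=\lfloor\alpha\log_2(N/\omega)\rfloor,\qquad w_j=\varepsilon(2^j\omega/N)^{1/2}\chi\big(2^j(\cdot-x_0)\big).$$
The level $j$ takes $\Gamma\asymp\log N$ values. All but the two extreme ones are equally likely, so its law is within $O(1/\Gamma)$ of the uniform law in total variation. Moreover,
$$r_{n,m}/2\le(2^j\omega/N)^{1/2}\le r_{n,m}\le2^{-js}.$$
By (12), for small $\varepsilon$ and large $N$, we have $(h,h\pm w_j)\in\Lambda_{n,m}(\varepsilon/2)$ for all $s\in[1/2,1]$.

If $j<j'$, then $w_j/h$ is constant on the support of $w_{j'}$, so $(w_j,w_{j'})_h=0$. Lemma 5 applies with $B=1$ and $z\lesssim\varepsilon^2\omega$, and $e^z/\Gamma\to0$ for small $\varepsilon$. Therefore
$$e_N(s)=P_{h,h}(V=1)+\tfrac12\sum_\pm P_{h,h\pm w_j}(V=0)$$
has mean at least $1-o(1)$ over $s$. As $e_N\le2$, Fatou's lemma shows that $\limsup_Ne_N(s)$ has mean at least $1$. It is thus at least $1$ for some $s$. $\square$

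### 6.3 Proof of Lemma 5

The likelihood ratio of the mixture with respect to $P_{h,h}$ is
$$Q=E_u\prod_{i=1}^m\Big(1+\frac{u(Y_i)}{h(Y_i)}\Big),$$
and $E_{h,h}Q=1$. Let $u'$ be an independent copy of $u$. Since $1+(u,u')_h=\int(h+u)(h+u')/h\ge0$,
$$E_{h,h}Q^2=E\big(1+(u,u')_h\big)^m\le Ee^{m(u,u')_h}\le1-\frac1\Gamma+\frac{(\cosh z)^B}{\Gamma}.$$
Indeed, the exponent vanishes when the two groups differ. Otherwise it is a sum of $B$ independent signs with coefficients in $[0,z]$. Finally, the left side of (11) is at least
$$1-E_{h,h}|Q-1|\ge1-(E_{h,h}Q^2-1)^{1/2}.\qquad\square$$

## 7 Appendix. Upper bounds

### 7.1 Proof of Lemma 1

The three linear cases follow from (8), because $\|K_{x_0}\|_2^2\le\nu$, $\|\Pi_j1_A\|_\infty\le1$ and $\|\phi_{jk}\|_2=1$.

In the quadratic case, put $\delta=\Pi_jd$ and $\eta_i=\xi_i-\delta$. By (2) and the independence of $X_i$ and $Y_i$, we have $E\|\eta_i\|_2^2\le2\nu$ and, for $u\in\mathcal V_j$,
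$$E\langle u,\eta_i\rangle^2=\operatorname{Var}u(X_i)+\operatorname{Var}u(Y_i)\le2M\|u\|_2^2. \tag{14}$$
Conditioning on $\eta_1$ then gives $E\langle\eta_1,\eta_2\rangle^2\le4M\nu$. Expanding the inner products yields Hoeffding's decomposition
$$T_j(L_2)-\|\delta\|_2^2=\frac2q\sum_i\langle\delta,\eta_i\rangle+\frac2{q(q-1)}\sum_{i<i'}\langle\eta_i,\eta_{i'}\rangle.$$
The terms on the right are centred and uncorrelated, since in a product of two distinct terms some $\eta_i$ occurs exactly once. Hence
$$\operatorname{Var}T_j(L_2)\le\frac{8M\mu_j}q+\frac{8M\nu}{q(q-1)}\le8M\sigma_j\mu_j+16M\kappa\sigma_j^2.\qquad\square$$

### 7.2 Proof of Lemma 2

We may assume $\|u\|_2=1$, so that $\|u\|_\infty\le\sqrt\nu$. For $0<\lambda\le N/\sqrt\nu$, apply (1) to each summand of $\pm\lambda S(u)$. The means cancel under $H_0$, so
$$E_0e^{\pm\lambda S(u)}\le e^{\lambda^2M/N}.$$
By Markov's inequality, $P_0(|S(u)|>\lambda M/N+y/\lambda)\le2e^{-y}$. Choose $1/\lambda=\sqrt{M/(Ny)}+\sqrt\nu/N$. Then $\lambda M/N+y/\lambda\le2\sqrt{My/N}+\sqrt\nu\,y/N$. $\square$

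### 7.3 Proof of Lemma 3

Put $G_0=0$, $U_0=0$ and, for $1\le i\le q$,
$$G_i=\xi_1+\dots+\xi_i,\qquad \Delta_i=\langle G_{i-1},\xi_i\rangle=G_{i-1}(X_i)-G_{i-1}(Y_i),\qquad U_i=\Delta_1+\dots+\Delta_i.$$
Then $T_j(L_2)=2U_q/(q(q-1))$. Let $\mathcal F_i$ be generated by the first $i$ pairs of observations. Under $H_0$, $\Delta_i$ is symmetric given $\mathcal F_{i-1}$. By (14) and $\|\xi_k\|_2^2\le4\nu$,
$$E_0(\Delta_i^2\mid\mathcal F_{i-1})\le2M\|G_{i-1}\|_2^2=2M\Big(\sum_{k<i}\|\xi_k\|_2^2+2U_{i-1}\Big)\le2M(4q\nu+2U_{i-1}). \tag{15}$$

Set
$$v=12Mq^2\nu,\qquad \lambda=\sqrt{2\omega/v},\qquad t=2\lambda v=q\sqrt{96M\nu\omega}.$$
Since $2t/(q(q-1))\le40\sqrt{M\nu\omega}/N$, it suffices to bound $P_0(|U_q|>t)$. Since $\nu\ge\kappa\log N$, we have $t\le q\nu$ for large $N$.

**Step 1. Stopping.** Let
$$\tilde\Delta_i=\Delta_i\;1\Big\{\max_{k<i}|U_k|\le t\Big\}\;1\{\lambda|\Delta_i|\le1\}.$$
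Given $\mathcal F_{i-1}$, this variable is centred by symmetry, and its variance is at most $v/q$ by (15). By (1),
$$E_0(e^{\pm\lambda\tilde\Delta_i}\mid\mathcal F_{i-1})\le e^{\lambda^2v/q}.$$
Successive conditioning and Markov's inequality give
$$P_0\Big(\Big|\sum_{i\le q}\tilde\Delta_i\Big|>t\Big)\le2e^{\lambda^2v-\lambda t}=2e^{-2\omega}=\frac2{\log^2N}.$$
Suppose that $|U_q|>t$ and that $\lambda|\Delta_i|\le1$ for all $i$. Then $\sum_i\tilde\Delta_i$ is the value of $(U_i)$ at its first exit from $[-t,t]$. Therefore
$$P_0(|U_q|>t)\le\frac2{\log^2N}+P_0\Big(\max_{i\le q}\lambda|\Delta_i|>1\Big). \tag{16}$$

**Step 2. Large increments.** For fixed $x$ and $1\le i\le q$, $G_i(x)/i$ is the pointwise statistic $S(K_x)$ computed from two samples of size $i$. Lemma 2, with $i/2$ in place of $N$ and $y=2\log q$, gives
$$P_0(|G_i(x)|>\beta)\le\frac2{q^2},\qquad\text{where }\beta=4\sqrt{M\nu q\log q}+4\nu\log q.$$
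As $X_i$ and $Y_i$ are independent of $G_{i-1}$, it follows that $P_0(|\Delta_i|>2\beta)\le4/q^2$. Finally, $\nu\le\kappa N^2/\log^3N$ implies
$$\lambda\beta\lesssim\sqrt{\frac{\omega\log q}{q}}+\frac{\sqrt{\omega\nu}\,\log q}{q}\lesssim\sqrt{\frac{\omega}{\log N}}\longrightarrow0,$$
with constants depending only on $\phi$ and $M$. So $2\lambda\beta\le1$ for large $N$, and the last term of (16) is at most $4/q\le4/N$. $\square$
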